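# Robust Critical Points of Random Neural Networks: the Gap Between $\exp(L^{1/4})$ and Exponential Growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** For regular activations, Di Lillo proved that the expected number of critical points of an infinitely wide random network on $\mathbb S^d$ is bounded, of order $L^{d/2}$, or exponential in the depth $L$, according as the derivative $\kappa'(1)$ of the covariance is below, equal to, or above $1$. We determine how far this trichotomy extends without regularity. We count the critical points that no uniform perturbation of relative size $\varepsilon$ can remove; for regular activations this count has the same three orders. The two outer regimes persist whenever $\kappa'(1)$ is finite, but the middle one does not. ReLU gives $L^d$. Bounded monotone activations give arbitrarily slow growth, every polynomial exponent, and $\exp(L^{b+o(1)})$ for every $0<b\le 1/4$. The value $1/4$ is optimal: no square-integrable activation gives $\exp(L^{b+o(1)})$ with $1/4<b<1$. The main tool is a two-sided estimate that replaces the Kac–Rice formula for fields that are only continuous.

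**Keywords:** Isotropic Gaussian random fields, critical points, deep neural networks, suprema of Gaussian processes, branching processes.

**MSC codes:** 60G60, 60G15, 60J80, 68T07.

## 1 Introduction

Depth is central to the performance of neural networks, and a basic theoretical question is how the complexity of the computed function changes as layers are added. At random initialization this question can be made precise. As the widths grow, a network with Gaussian weights converges to a Gaussian process [16, 18]. For inputs on $\mathbb S^d$, the limit $T_L$ at depth $L$ is an isotropic field whose covariance is the $L$-fold iterate of one function $\kappa$, determined by the activation.

This description has been used to study the angular power spectrum [10], the level sets [11] and the fluctuations of functionals [9] of $T_L$. In [10, 11] the value $\kappa'(1)$ separates a low-disorder, a sparse and a high-disorder regime. Di Lillo [8] found the same classification for critical points, using the Kac–Rice formula of [5]: their expected number is bounded, of order $L^{d/2}$, or of order $\kappa'(1)^{Ld/2}$. That theorem assumes that the Covariance Regularity Index (CRI) exceeds $2$, which forces $\kappa''(1)<\infty$. It excludes ReLU, for which the simulations in [8] suggest infinitely many critical points at depth one.

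We ask how much of the trichotomy is due to $\kappa'(1)$ and how much to regularity. The question needs a count that is finite for rough fields. We use the least number $N_L$ of critical points of a Morse function that approximates $T_L$ uniformly, to within $\varepsilon$ times the typical size of its variations. For the activations of [8], $\mathbb E N_L$ has the same order as the ordinary count (Remark 3.8).

Our results go in two directions. First, we prove bounds for every activation (Theorem 3.4). In particular, when $\kappa'(1)=1$ the count is at most $\exp(L^{1/4+o(1)})$ along a sequence of depths. Second, we construct activations showing that these bounds are sharp (Theorem 3.5). An explicit sigmoid with a cusp of type $\sqrt z/\log(1/z)$ has $\kappa'(1)=1$ and
$$\log N_L\sim \frac d2\,L^{1/4}\sqrt{\log L}\qquad\text{in probability.}$$
We also find the exact order, index by index, for a class containing ReLU (Theorem 3.7).

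*Table 1: Informal summary of the results.*

| Regime | Growth of $\mathbb E N_L$ | Activations |
|---|---|---|
| $\kappa'(1)<1$ | bounded | all |
| $\kappa'(1)=1$ | order $L^{d/2}$ | all with $\kappa''(1)<\infty$ |
| $\kappa'(1)=1$ | order $L^{d}$ | ReLU |
| $\kappa'(1)=1$ | $L^{a+o(1)}$, any $a>0$ | suitable sigmoids |
| $\kappa'(1)=1$ | $\exp(L^{b+o(1)})$, any $0<b\le1/4$ | suitable sigmoids |
| any | $\exp(L^{b+o(1)})$, $1/4<b<1$ | none |
| $1<\kappa'(1)<\infty$ | $\kappa'(1)^{Ld/2+o(L)}$ | all |

Several earlier ideas enter the proofs. Liang and Tran-Bach [15] identified the iterates of $\kappa$ with generating functions of a Galton–Watson process and applied the Kesten–Stigum theorem to them. The scales in Theorem 3.7 are the classical ones for such processes [14, 20]; for ReLU see also [13]. Our sigmoids correspond to the critical processes of Nagaev and Wachtel [17], whose limit theorem already yields the exponent $\alpha(1-\alpha)$ of Theorem 3.5 for the logarithm of the surviving population. Our upper bound $1/4$ needs no regular variation.

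On the geometric side, minimizing the number of critical points within a uniform tolerance is the simplification problem of [2], and bounding robust features by local approximation follows [4, 7]. Our general lower bound adapts a resampling argument of Ding, Eldan and Zhai [12, Lemma 2.3], which we use to exclude long connected sets of near-maxima. For saddles we use the barrier method of Nazarov and Sodin [19].

Section 2 fixes the notation and Section 3 states the results. Section 4 derives the theorems from a general estimate for continuous fields, which is proved in Appendix A.

## 2 Background and notation

### 2.1 Spherical random fields

Let $d\ge1$. Distances on $\mathbb S^d$ are geodesic, and $B(x,r)$ is the open cap of radius $r$. We call a field $f$ *admissible* if it is continuous, centered and Gaussian, with covariance $K(\langle x,y\rangle)$, where $K(1)=1$ and $K$ is nondecreasing on $[0,1]$. The variance of an increment at distance $r$ is
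$$v(r):=2-2K(\cos r),$$
which is nondecreasing on $[0,\pi/2]$. Let $\mu(r)$ be the expected maximum of $f$ on a geodesic arc of length $r$. It is continuous and nondecreasing, with $\mu(0)=0$. For $a>0$ put
$$\rho(a):=\max\{r\in[0,1/2]:\ \mu(r)\le a\}>0 .$$

### 2.2 Random neural networks

Let $Z,Z'$ be independent standard Gaussian variables. An *activation* is a function $\sigma$ with $\mathbb E\sigma(Z)^2<\infty$ that is not almost everywhere affine. Given a bias variance $\Lambda_b\in[0,1)$, set $\Lambda_W=(1-\Lambda_b)/\mathbb E\sigma(Z)^2$ and
$$\kappa(u):=\Lambda_b+\Lambda_W\,\mathbb E\big[\sigma(Z)\sigma(uZ+\sqrt{1-u^2}Z')\big]=\sum_{k\ge0}p_ku^k. \tag{2.1}$$
By the Hermite expansion, $(p_k)$ is a probability distribution with $p_k>0$ for some $k\ge2$. We write $\kappa'(1)=\sum kp_k\in(0,\infty]$.

As in [8], the infinite-width network $T_L$ is the centered Gaussian field with covariance $\kappa_L(\langle x,y\rangle)$, where $\kappa_L$ is the $L$-fold iterate of $\kappa$. If $\kappa'(1)<\infty$, it has a continuous version by Kolmogorov's criterion. The size of its variations is measured by
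$$Q_L:=1-\kappa_L(0)=\tfrac12\,\mathbb E\big[(T_L(x)-T_L(y))^2\big],\qquad x\perp y .$$

### 2.3 Suprema of Gaussian fields

We use four classical facts about centered Gaussian processes (see, e.g., [1]).

- *Sudakov–Fernique.* If every increment of $X$ has variance at most that of the corresponding increment of $Y$, then $\mathbb E\sup X\le\mathbb E\sup Y$.
- *Concentration.* If all variances are at most $s^2$, then $\sup X-\mathbb E\sup X$ is sub-Gaussian with variance proxy $s^2$.
- *Sudakov.* If $n$ of the variables are pairwise at $L^2$-distance at least $s$, then $\mathbb E\sup X\ge c_0s\sqrt{\log n}$, with $c_0>0$ absolute.
- *Dudley.* If $n(s)$ is the covering number in the $L^2$-distance, then $\mathbb E\sup X\le C\int_0^\infty\sqrt{\log n(s)}\,ds$.

An arc of length $r$ contains at least $r/r'$ points that are $r'$-separated. It is covered by at most $e^{u^2}$ arcs of half-length $re^{-u^2}$. Hence, for an admissible field and $0<r'\le r\le1/2$,
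$$c_0\sqrt{v(r')\log(r/r')}\ \le\ \mu(r)\ \le\ C\int_0^\infty\sqrt{v(re^{-u^2})}\,du. \tag{2.2}$$

## 3 Main results

For a smooth Morse function $g$, let $\mathcal C_i(g)$ be its number of critical points of index $i$, and let $\mathcal C(g)=\sum_i\mathcal C_i(g)$.

**Definition 3.1.** For a continuous $f:\mathbb S^d\to\mathbb R$ and $\delta>0$, the number of *$\delta$-robust critical points* of $f$ is
$$\mathcal C^\delta(f):=\min\{\mathcal C(g):\ g\text{ smooth and Morse},\ \|g-f\|_\infty<\delta\}.$$
We define $\mathcal C_i^\delta(f)$ in the same way from $\mathcal C_i$. For a fixed $\varepsilon\in(0,1]$ we set
$$N_L:=\mathcal C^{\varepsilon\sqrt{Q_L}}(T_L),\qquad N_{L,i}:=\mathcal C_i^{\varepsilon\sqrt{Q_L}}(T_L).$$
If $T_L$ has no continuous version, these are set to $\infty$.

**Remark 3.2.** The counts are finite and upper semicontinuous in $f$, hence measurable, and $\mathcal C^\delta\ge\sum_i\mathcal C_i^\delta\ge2$. If $f$ is Morse, then $\mathcal C_i^\delta(f)\le\mathcal C_i(f)$, with equality for small $\delta$ by the stability of persistence diagrams [6]. The factor $\sqrt{Q_L}$ is needed because $T_L$ approaches a random constant when $\kappa'(1)\le1$.

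The following estimate, proved in Appendix A, takes the place of the Kac–Rice formula.

**Proposition 3.3.** There are $c,C>0$, depending only on $d$, such that for every admissible field $f$, every $\varepsilon\in(0,1]$ and every $A\ge2$,
$$\mathbb E\,\mathcal C^\varepsilon(f)\le C\rho(c\varepsilon)^{-d}, \tag{3.1}$$
$$\mathbb P\Big(\mathcal C_d^\varepsilon(f)<c\,\big(A^2\rho(A)\big)^{-d}\Big)\le \frac{C}{\varepsilon A}. \tag{3.2}$$

Our first theorem describes what remains of the trichotomy for an arbitrary activation.

**Theorem 3.4.** Let $\sigma$ be any activation.

1. If $\kappa'(1)<1$, then $\sup_L\mathbb EN_L<\infty$.
2. If $\kappa'(1)=1$, then $N_{L,d}\to\infty$ in probability, $\log\mathbb EN_L=o(L)$, and
$$\liminf_{L\to\infty}\frac{\log\log\mathbb EN_L}{\log L}\le\frac14. \tag{3.3}$$
3. If $1<\kappa'(1)\le\infty$, then $(\mathbb EN_L)^{1/L}\to\kappa'(1)^{d/2}$.

The second theorem shows that each assertion in part 2 is sharp. A *sigmoid* is a bounded, continuous, nondecreasing activation.

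**Theorem 3.5.** Each of the following holds for some sigmoid with $\Lambda_b=0$ and $\kappa'(1)=1$.

1. Given $\alpha\in(0,1)$: $\ \log\mathbb EN_L\sim c_\alpha d\,L^{\alpha(1-\alpha)}(\log L)^\alpha$, where $c_\alpha>0$ and $c_{1/2}=1/2$.
2. Given $a>0$: $\ \log\mathbb EN_L\sim a\log L$.
3. Given $M_L\to\infty$: $\ \mathbb EN_L\le M_L$ for all large $L$.
4. Given $\eta_L\to0$: $\ \log\mathbb EN_L\ge\eta_LL$ for infinitely many $L$.

In parts 1 and 2 the same asymptotics hold in probability for $\log N_L$, $\log N_{L,0}$ and $\log N_{L,d}$.

We say that the network has *growth exponent* $b$ if $\log\log\mathbb EN_L/\log L\to b$. The two theorems give the following.

**Corollary 3.6.** No activation has a growth exponent in $(1/4,1)$. The set of growth exponents of networks with $\kappa'(1)<\infty$ is exactly $[0,1/4]\cup\{1\}$.

The last theorem gives exact orders for each index. The constants implicit in $\asymp$ do not depend on $L$.

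**Theorem 3.7.** Let $0\le i\le d$.

1. Suppose $\kappa(1-t)=1-t+c_*t^\beta+o(t^\beta)$ as $t\downarrow0$, with $c_*>0$ and $1<\beta\le2$. Then
$$\mathbb EN_{L,i}\asymp\mathbb EN_L\asymp L^{d/(2\beta-2)} .$$
For ReLU with $\Lambda_b=0$ the order is $L^d$.
2. Suppose $1<\kappa'(1)<\infty$. Then $\mathbb EN_{L,i}\asymp\mathbb EN_L$. Both have order $\kappa'(1)^{Ld/2}$ if $\sum_{k\ge2} p_kk\log k<\infty$, and both are $o(\kappa'(1)^{Ld/2})$ otherwise.

**Remark 3.8.** If $\kappa''(1)<\infty$, Theorems 3.4 and 3.7 give the orders $1$, $L^{d/2}$ and $\kappa'(1)^{Ld/2}$. Thus no perturbation of relative size $\varepsilon$ lowers the orders found in [8]. Unlike [8], we do not identify limiting constants in Theorem 3.7. The lower bounds in Theorem 3.5 concern the total count and the extrema; we do not claim them for every saddle index.

## 4 Proofs

We first express Proposition 3.3 in terms of $\kappa$ and prove Theorem 3.4. Theorem 3.5 uses two technical lemmas, given in Section 4.4. Theorem 3.7 is proved in Section 4.6.

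### 4.1 Notation

Positive constants $c,C$ may change from line to line and never depend on $L$.

- We set $m:=\kappa'(1)$ and $\varphi(t):=1-\kappa(1-t)$ for $t\in[0,1]$. The function $\varphi$ is increasing and strictly concave, and $\varphi(t)/t$ decreases from $m$ to $Q_1\le1$.
- $\varphi_L$ is the $L$-fold iterate of $\varphi$, so that $Q_L=\varphi_L(1)$ and $Q_0=1$.
- $h_n:=\log(1/Q_n)$ and $\Delta_n:=h_{n+1}-h_n$.
- $w_L:=\varphi_L/Q_L$ and $D_L(t):=\int_0^\infty\sqrt{w_L(te^{-u^2})}\,du$.

The function $w_L$ is increasing and concave, with $w_L(0)=0$ and $t\le w_L(t)\le1$. Moreover
$$w_L(Q_n)=Q_{L+n}/Q_L=e^{-(h_{L+n}-h_L)}. \tag{4.1}$$

When $m=1$ we also write $\psi(t):=1-\varphi(t)/t$. In that case $Q_n\downarrow0$ and $\Delta_n=-\log(1-\psi(Q_n))\downarrow0$. Hence $(h_n)$ is concave, $h_n\to\infty$ and $h_n=o(n)$.

### 4.2 Applying Proposition 3.3 to $T_L$

The function $K_L:=(\kappa_L-\kappa_L(0))/Q_L$ is a probability generating function. Let $f_L$ be the centered Gaussian field with covariance $K_L(\langle x,y\rangle)$. Then $T_L$ has the law of $\sqrt{Q_L}f_L$ plus an independent Gaussian constant. We may therefore take $N_L=\mathcal C^\varepsilon(f_L)$ and $N_{L,i}=\mathcal C_i^\varepsilon(f_L)$.

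We may also assume that $f_L$ is continuous, hence admissible. Otherwise $m=\infty$, and in that case we only claim lower bounds.

**Lemma 4.1.** Let $t\in(0,1]$.

(a) If $D_L(t)\le c_1\varepsilon$, then $\mathbb EN_L\le C_1t^{-d/2}$. Here $c_1,C_1>0$ depend only on $d$.

(b) If $\gamma>0$ and $w_L(st)\le C's^\gamma$ for all $s\in(0,1]$, then $\mathbb EN_L\le Ct^{-d/2}$, with $C=C(d,\varepsilon,C',\gamma)$.

(c) For $\eta\in(0,1)$ there is $C_\eta=C(d,\varepsilon,\eta)$ such that, with probability at least $1-\eta$,
$$\log N_{L,d}\ge\frac d2\log\frac1t-\frac{C_\eta}{w_L(t)} .$$

*Proof.* For $f_L$ we have $v(r)=2w_L(1-\cos r)$. For $r\le1$ we have $r^2/4\le1-\cos r\le r^2$, so concavity gives $w_L(r^2)/2\le v(r)\le2w_L(r^2)$.

By (2.2), $\mu(\sqrt t/2)\le CD_L(t)$. For $c_1$ small, the hypothesis of (a) then gives $\rho(c\varepsilon)\ge\sqrt t/2$, and (3.1) applies. In (b) we have $D_L(st)\le Cs^{\gamma/2}$, so (a) applies at $st$ for a small fixed $s$.

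For (c), choose $A$ so that the right side of (3.2) is at most $\eta$. If $\sqrt t\le\rho(A)$, the left inequality in (2.2) gives
$$\log\frac{\rho(A)}{\sqrt t}\le\frac{2A^2}{c_0^2\,w_L(t)} .$$
If $\sqrt t>\rho(A)$, this holds trivially. Insert it in (3.2) and absorb the constants using $w_L\le1$. ∎

### 4.3 Proof of Theorem 3.4

*Low-disorder case.* If $m<1$, then $0<Q_1<1$, $Q_n\ge Q_1^n$ and $Q_{L+n}\le m^nQ_L$. By (4.1), $w_L(Q_1^n)\le m^n$ for all $n$ and $L$. Hence $w_L(s)\le Cs^\gamma$ with $\gamma=\log m/\log Q_1>0$. Apply Lemma 4.1(b) with $t=1$.

*High-disorder case.* If $m>1$, then $\varphi$ has a unique fixed point $t^*\in(0,1]$, and $Q_L\ge t^*$. Put $t_0=t^*/2$ and $t_{j+1}=\varphi^{-1}(t_j)$. Then $t_j\downarrow0$, and the ratios $t_j/t_{j+1}=\varphi(t_{j+1})/t_{j+1}$ increase from $m_0:=t_0/t_1>1$ to $m$. In particular $t_L^{-1/L}\to m$.

Since $w_L(t_L)=t_0/Q_L\ge t_0$, Lemma 4.1(c) gives $\mathbb EN_L\ge ct_L^{-d/2}$. This settles the case $m=\infty$. If $m<\infty$, then
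$$w_L(m^{-j}t_L)\le w_L(t_{L+j})=t_j/Q_L\le m_0^{-j}.$$
Thus, with $\gamma=\log m_0/\log m$,
$$w_L(t_L)\ge c,\qquad w_L(st_L)\le Cs^\gamma\quad(0<s\le1). \tag{4.2}$$
Lemma 4.1(b) now gives $\mathbb EN_L\le Ct_L^{-d/2}$.

*Sparse case.* Let $m=1$. For fixed $n$, (4.1) gives $w_L(Q_n)\ge e^{-n\Delta_L}\to1$ as $L\to\infty$. By Lemma 4.1(c), for large $L$ we have $\log N_{L,d}\ge dh_n/2-2C_\eta$ with probability at least $1-\eta$. Since $n$ and $\eta$ are arbitrary, $N_{L,d}\to\infty$ in probability.

Since $\varphi_L(t)\le t$, we have $w_L(sQ_L)\le s$. Lemma 4.1(b) gives
$$\log\mathbb EN_L\le dh_L/2+C=o(L). \tag{4.3}$$
The same inequality, together with $t\le w_L(t)$, gives $w_L(te^{-u^2})\le w_L(t)\min\{1,e^{h_L-u^2}\}$. Integrating the square root, we obtain
$$D_L(t)\le(\sqrt{h_L}+2)\sqrt{w_L(t)}. \tag{4.4}$$

To prove (3.3), let $\alpha:=\limsup_n\log h_n/\log n\in[0,1]$. If $\alpha=0$, then (4.3) suffices. Otherwise fix $\eta\in(0,\alpha)$. There are infinitely many $k$ with
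$$\Delta_k\ge k^{\alpha-1-\eta},$$
since otherwise $h_k=O(k^{\alpha-\eta})$. For such a $k$ set
$$L=\lfloor k/2\rfloor,\qquad n=\lceil 2k^{1-\alpha+\eta}\log k\rceil .$$
For large $k$ we have $L+n\le k$. As the increments decrease, $h_{L+n}-h_L\ge n\Delta_k\ge2\log k$. By (4.1) and (4.4),
$$D_L(Q_n)\le(\sqrt{h_L}+2)/k\to0 .$$
Lemma 4.1(a) and the bound $h_n\le n^{\alpha+\eta}$, valid for large $n$, give along this sequence
$$\log\mathbb EN_L\le dh_n/2+C\le L^{(1-\alpha+\eta)(\alpha+\eta)+o(1)} .$$
Letting $\eta\downarrow0$, the lower limit in (3.3) is at most $\alpha(1-\alpha)\le1/4$. ∎

**Remark 4.2.** The exponent $1/4$ does not depend on the precise tolerance. The constants in Lemma 4.1(a) do not involve $\varepsilon$. If $\varepsilon=L^{-p}$ with $p>0$, then (4.3) acquires a term $O(\log L)$, and (3.3) follows on replacing the factor $2$ in $n$ by $2p+2$.

### 4.4 Technical lemmas

The first lemma computes the growth when $\psi$ vanishes slowly at $0$. For the standard properties of regular variation used below, see [3, Chapter 1].

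**Lemma 4.3.** Suppose $m=1$ and $\psi(e^{-x})\sim1/G(x)$ as $x\to\infty$, where $G\to\infty$ is regularly varying of index $\gamma\ge0$. Put $\alpha=1/(1+\gamma)$. Then
$$\Delta_n\sim1/G(h_n),\qquad \alpha h_nG(h_n)\sim n. \tag{4.5}$$
For large $L$ define
$$n_L:=\big\lceil\alpha\Delta_L^{-1}\log(1/\Delta_L)\big\rceil,\qquad H_L:=h_{n_L}.$$
Then $\log\mathbb EN_L\sim dH_L/2$. The same holds in probability for $\log N_L$, $\log N_{L,0}$ and $\log N_{L,d}$.

*Proof.* The first relation in (4.5) follows from $\Delta_n\sim\psi(Q_n)$. By the uniform convergence theorem, $\int_{h_n}^{h_{n+1}}G\to1$. Summing and using Karamata's theorem gives the second relation.

It follows that $h_n$ is regularly varying of index $\alpha$, and $\Delta_n\sim\alpha h_n/n$ is regularly varying of index $\alpha-1$. Hence $n_L\to\infty$, $n_L=o(L)$, and
$$\log H_L\sim\alpha\log n_L\sim\alpha\log(1/\Delta_L)\sim n_L\Delta_L .$$
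Fix $\theta>0$ and let $n=\lceil\theta n_L\rceil$. Then $h_{L+n}-h_L\sim n\Delta_L$, so
$$h_n\sim\theta^\alpha H_L,\qquad w_L(Q_n)=H_L^{-\theta+o(1)}. \tag{4.6}$$

*Lower bound.* Take $\theta<1$, so that $1/w_L(Q_n)=o(H_L)$. For every $\eta$, Lemma 4.1(c) gives $\log N_{L,d}\ge(d\theta^\alpha/2-o(1))H_L$ with probability at least $1-\eta$.

*Upper bound.* Take $\theta>1$. We show that $D_L(Q_n)\to0$. Let $J=\lceil L/n\rceil$. For $1\le j\le J$, consider the interval $(j-1)h_n\le u^2\le jh_n$, whose length in $u$ is at most $\sqrt{h_n}$. On it, concavity of $(h_n)$ gives $Q_ne^{-u^2}\le e^{-jh_n}\le Q_{jn}$. Since $L+jn\le3L$ and $n\Delta_{3L}\to\infty$, for large $L$ we have
$$w_L(Q_{jn})\le w_L(Q_n)e^{-(j-1)n\Delta_{3L}}\le w_L(Q_n)e^{-(j-1)} .$$
These intervals therefore contribute at most $C\sqrt{h_nw_L(Q_n)}$ to $D_L(Q_n)$. This tends to $0$ by (4.6).

On the remaining range $u^2\ge Jh_n\ge h_L$. By (4.4), its contribution is at most
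$$\int_{\sqrt{h_L}}^\infty\sqrt{w_L(e^{-u^2})}\,du\le D_L(Q_L)\le(\sqrt{h_L}+2)e^{-(h_{2L}-h_L)/2}.$$
This also tends to $0$, because $h_{2L}-h_L\sim(2^\alpha-1)h_L$. Lemma 4.1(a) gives $\log\mathbb EN_L\le(d\theta^\alpha/2+o(1))H_L$.

Let $\theta\to1$ in both bounds. The conclusions follow from Markov's inequality, from $N_{L,d}\le N_L$, and from the symmetry $f_L\mapsto-f_L$. ∎

We now construct the activations. Let $I_j=(e^{-j},e^{1-j}]$ and $u_j=\mathbb 1_{I_j}/\sqrt{\mathbb P(Z\in I_j)}$ for $j\ge1$. Given $a_j\ge0$ with $\sum a_j^2=1$, define
$$\sigma(z):=\sigma_0+\int_{-\infty}^z\sum_{j\ge1}a_ju_j(y)\,dy. \tag{4.7}$$
The integrand is nonnegative, square integrable and supported in $[0,1]$, so $\sigma$ is a sigmoid. The Gaussian Poincaré inequality gives $\operatorname{Var}\sigma(Z)\le\mathbb E\sigma'(Z)^2=1$. We can thus choose $\sigma_0$ so that $\mathbb E\sigma(Z)^2=1$.

Take $\Lambda_b=0$, so that $\Lambda_W=1$. Let $(Z,Z_t)$ be a standard Gaussian pair with correlation $1-t$. The Hermite expansion gives $\kappa'(1-t)=\mathbb E[\sigma'(Z)\sigma'(Z_t)]$, and in particular $\kappa'(1)=1$. The function $\chi(t):=1-\kappa'(1-t)$ is nondecreasing and $\psi(t)=t^{-1}\int_0^t\chi$. Therefore
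$$(1-s)\chi(st)\le\psi(t)\le\chi(t),\qquad0<s<1. \tag{4.8}$$

**Lemma 4.4.** For real $J\ge0$ let $F(J)=\sum_{j>J}a_j^2$. With an absolute constant $C$,
$$\Big|\sqrt{\chi(e^{-2J})}-\sqrt{F(J)}\Big|\le C\sum_{j\ge1}a_je^{-|j-J|/2}. \tag{4.9}$$
Consequently, if $G\to\infty$ is regularly varying and eventually nondecreasing, and $(a_j)$ is chosen with $F(j)\sim1/G(2j)$, then $\psi(e^{-x})\sim1/G(x)$.

*Proof.* Let $t=e^{-2J}$. The formulas
$$\|q\|_t^2=\mathbb E[q(Z)q(Z_t)],\qquad |q|_t^2=\tfrac12\mathbb E[(q(Z)-q(Z_t))^2]$$
define seminorms with $\|q\|_t^2+|q|_t^2=\mathbb Eq(Z)^2$, and $\chi(t)=|\sigma'|_t^2$.

Given $Z$, the variance of $Z_t$ is at least $t$. Hence
$$\|u_j\|_t^2=\mathbb P(Z_t\in I_j\mid Z\in I_j)\le Ce^{J-j}.$$
A fixed point lies between $Z$ and $Z_t$ with probability at most $C\sqrt t$. Indeed, $Z+Z_t$ has a bounded density and is independent of $Z-Z_t$, whose variance is $2t$. Applying this to the endpoints of $I_j$ gives
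$$|u_j|_t^2=\mathbb P(Z_t\notin I_j\mid Z\in I_j)\le Ce^{j-J}.$$
For $q=\sum_{j>J}a_ju_j$ we have
$$\big||\sigma'|_t-|q|_t\big|\le\sum_{j\le J}a_j|u_j|_t,\qquad 0\le\sqrt{F(J)}-|q|_t\le\|q\|_t\le\sum_{j>J}a_j\|u_j\|_t .$$
This proves (4.9).

For the last claim, $F(j-1)/F(j)\to1$. Hence $a_j^2/F(j)\to0$ and $F(j)\le Ce^{|j-J|/2}F(J)$. The right side of (4.9) is then at most
$$C\sqrt{F(J)}\sum_j\frac{a_j}{\sqrt{F(j)}}\,e^{-|j-J|/4}=o\big(\sqrt{F(J)}\big).$$
So $\chi(e^{-x})\sim1/G(x)$. Then $\chi(st)\sim\chi(t)$ as $t\downarrow0$ for each $s$, and (4.8) gives $\psi\sim\chi$. ∎

### 4.5 Proof of Theorem 3.5

By Lemmas 4.3 and 4.4, for parts 1–3 it suffices to choose $G$ and compute $H_L$.

*Part 1.* Take $\gamma=1/\alpha-1$, $G(x)=(x/2)^\gamma$ and $a_j^2=j^{-\gamma}-(j+1)^{-\gamma}$. By (4.5), $h_n\sim c'n^\alpha$ and $\Delta_n\sim c'\alpha n^{\alpha-1}$ for some $c'>0$. Hence
$$n_L\sim\frac{1-\alpha}{c'}L^{1-\alpha}\log L,\qquad H_L\sim (c')^{1-\alpha}(1-\alpha)^\alpha L^{\alpha(1-\alpha)}(\log L)^\alpha .$$
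For $\alpha=1/2$ we have $a_j^2=1/(j(j+1))$, $c'=2$ and $H_L\sim L^{1/4}\sqrt{\log L}$. In this case $\sigma(z)-\sigma(0)\asymp\sqrt z/\log(1/z)$ as $z\downarrow0$.

*Part 2.* Define $\lambda(x)=x$ on $[0,1]$ and $\lambda(x)=1+\lambda(\log x)$ for $x>1$. This function is continuous, and $0\le\lambda'(x)\le1/x$ for almost every $x>1$. Put $b=2a/d$ and $G(x)=b^{\lambda(x)}\log x$. With $y=\log\log x$, for large $x$ we have
$$\log G(x)=y+(2+\lambda(y))\log b .$$
Thus $G$ is eventually increasing, $\log G(x)\sim\log\log x$, and $G(x')\sim G(x)$ whenever $\log x'\sim\log x$. In particular $G$ is slowly varying and $\alpha=1$.

By (4.5), $h_n\sim n/G(n)$ and $\Delta_n\sim1/G(n)$. So $n_L\sim G(L)\log\log L$ and $\log n_L\sim\log\log L$. Consequently
$$G(n_L)\sim G(\log L)=b^{\lambda(L)-1}\log\log L,\qquad H_L\sim\frac{n_L}{G(n_L)}\sim b\log L .$$

*Part 3.* Choose a nondecreasing, slowly varying $G\to\infty$ with $G(L)^2=o(\log M_L)$. For instance, interpolate linearly the values $G(x_k)=k$ along a sufficiently sparse sequence $(x_k)$. Since $h_n\le n$ for large $n$, eventually $1/\Delta_L\le2G(L)$ and $H_L\le n_L\le G(L)^2$.

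*Part 4.* We choose integers $1=j_1<j_2<\cdots$ inductively. Put $s_1=1$, $s_2=1/2$ and $s_{i+1}=j_i^{-2}$ for $i\ge2$. In (4.7) take $a_{j_i}^2=s_i-s_{i+1}$, and let all other coefficients vanish. Since
$$Q_1=\operatorname{Var}\sigma(Z)\ge(\mathbb E\sigma'(Z))^2\ge\tfrac12\mathbb P(Z\in I_1),$$
the increments $\Delta_n\le h_1$ are bounded by an absolute constant.

Fix $i\ge2$ and write $j=j_i$, $s=s_i$. The following estimates hold once $j$ is large in terms of $j_{i-1}$ and $s$, whatever the later choices. Applying (4.9) at $J=j-\log j$ and at $J=j+2\log j$ gives
$$\chi(j^2e^{-2j})\ge s/2,\qquad\chi(j^{-4}e^{-2j})\le Cj^{-2}.$$
By (4.8), $\Delta_n\ge s/4$ as long as $h_n\le2j-3\log j$, and $\Delta_n\le Cj^{-2}$ once $h_n\ge2j+4\log j$. For $n=\lceil8j/s\rceil$ we deduce
$$2j-3\log j\le h_n\le h_{17n}\le2j+5\log j .$$
Let $L=16n$. By concavity,
$$h_{L+n}-h_L\le\tfrac1{16}(h_{17n}-h_n)\le\tfrac12\log j,$$
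so $w_L(Q_n)\ge j^{-1/2}$. Lemma 4.1(c) with $\eta=1/2$ gives
$$\log\mathbb EN_L\ge\frac d2(2j-3\log j)-C\sqrt j\ge\frac j2\ge\frac{sL}{288}.$$
It remains to take $j_i$ so large that $\eta_L\le s_i/288$ for this $L$. ∎

### 4.6 Proof of Theorem 3.7

**Lemma 4.5.** If a sequence $t_L\to0$ satisfies (4.2) for some $\gamma>0$, then $\mathbb EN_{L,i}\asymp\mathbb EN_L\asymp t_L^{-d/2}$ for every $i$.

*Proof.* The upper bound is Lemma 4.1(b), and the lower bound for $i=d$ is Lemma 4.1(c). Let $i<d$. Fix $o\in\mathbb S^d$, and on the closed unit ball $\mathbb B\subset\mathbb R^d$ put $f_L^*(y)=f_L(\exp_o(\sqrt{t_L}\,y))$. By (4.2) and Kolmogorov's criterion, these fields are tight in $C(\mathbb B)$.

We claim that every subsequential limit $f^*$ has full support. Write $K_L(u)=\mathbb Eu^{X_L}$. Along a further subsequence, $t_LX_L$ converges in law to some $W\in[0,\infty]$. The covariance of $f^*$ at distinct points is then $\mathbb Ee^{-W|y-y'|^2/2}$. Its continuity forces $W<\infty$ almost surely. Also $1-\mathbb Ee^{-W}=\lim w_L(t_L)>0$, so $\mathbb P(W>0)>0$.

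The spectral measure of $f^*$ is therefore a Gaussian mixture with support $\mathbb R^d$. If a signed measure $\nu$ on $\mathbb B$ satisfies $\operatorname{Var}\int f^*d\nu=0$, its Fourier transform vanishes, and so $\nu=0$. The support of a centered Gaussian measure is a closed subspace, so the Hahn–Banach theorem proves the claim.

Let $\Sigma\subset\mathbb B$ be a round $i$-sphere with center $0$ and radius $1/2$, and put $q(y)=20\varepsilon\operatorname{dist}(y,\Sigma)$. By the claim and the portmanteau theorem,
$$\liminf_L\mathbb P(\|f_L^*-q\|_\infty<\varepsilon)>0 .$$
On this event, let $g$ be a Morse function with $\|g-f_L\|_\infty<\varepsilon$. In the chart, $|g-q|<2\varepsilon$. Choose a regular value $s\in(2\varepsilon,3\varepsilon)$ and let $V=\{y\in\mathbb B:g(y)\le s\}$. Then
$$\Sigma\subset V\subset\{\operatorname{dist}(\cdot,\Sigma)<1/4\}.$$
Thus $V$ is a compact manifold with boundary $\{g=s\}$, and it retracts onto $\Sigma$. Its $i$-th Betti number is positive, so by the Morse inequalities $g$ has a critical point of index $i$ in $V$. Summing over $ct_L^{-d/2}$ disjoint caps proves the lemma. ∎

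In part 1 of the theorem, $\varphi(t)=t-c_*t^\beta(1+o(1))$. Hence $Q_{n+1}^{1-\beta}-Q_n^{1-\beta}\to(\beta-1)c_*$ and $Q_L\asymp L^{-1/(\beta-1)}$. The sequence $t_L=Q_L$ satisfies (4.2), because $w_L(Q_L)=Q_{2L}/Q_L$ and $w_L(sQ_L)\le s$. Lemma 4.5 gives the claim. For ReLU,
$$\kappa(\cos\theta)=\frac{\sin\theta+(\pi-\theta)\cos\theta}{\pi}=\cos\theta+\frac{\theta^3}{3\pi}+O(\theta^5),$$
so $\beta=3/2$.

In part 2, apply Lemma 4.5 to the sequence $(t_L)$ of Section 4.3. The quantity
$$m^Lt_L=t_0\prod_{j=1}^L\frac{mt_j}{\varphi(t_j)}$$
increases with $L$. It is bounded exactly when $\sum_j(m-\varphi(t_j)/t_j)<\infty$. Now
$$m-\frac{\varphi(t)}t=\sum_kp_k\sum_{l=0}^{k-1}\big(1-(1-t)^l\big)\asymp\sum_{k\ge2}kp_k\min\{1,kt\}.$$
Since $t_0m^{-j}\le t_j\le t_0m_0^{-j}$, we have $\sum_j\min\{1,kt_j\}\asymp\log k$ uniformly in $k\ge2$. So $m^Lt_L$ has a finite limit if $\sum_{k\ge2} p_kk\log k<\infty$, and tends to infinity otherwise. ∎

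## References

1. R. J. Adler, J. E. Taylor. *Random Fields and Geometry.* Springer, 2007.
2. U. Bauer, C. Lange, M. Wardetzky. Optimal topological simplification of discrete functions on surfaces. *Discrete Comput. Geom.* 47 (2012).
3. N. H. Bingham, C. M. Goldie, J. L. Teugels. *Regular Variation.* Cambridge University Press, 1987.
4. L. Buhovsky, J. Payette, I. Polterovich, L. Polterovich, E. Shelukhin, V. Stojisavljević. Coarse nodal count and topological persistence. arXiv:2206.06347.
5. D. Cheng, A. Schwartzman. Expected number and height distribution of critical points of smooth isotropic Gaussian random fields. *Bernoulli* 24 (2018).
6. D. Cohen-Steiner, H. Edelsbrunner, J. Harer. Stability of persistence diagrams. *Discrete Comput. Geom.* 37 (2007).
7. D. Cohen-Steiner, H. Edelsbrunner, J. Harer, Y. Mileyko. Lipschitz functions have $L_p$-stable persistence. *Found. Comput. Math.* 10 (2010).
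8. S. Di Lillo. Critical points of random neural networks. arXiv:2505.17000.
9. S. Di Lillo, L. Maini, D. Marinucci. Phase transitions in the fluctuations of functionals of random neural networks. arXiv:2604.19738.
10. S. Di Lillo, D. Marinucci, M. Salvi, S. Vigogna. Spectral complexity of deep neural networks. arXiv:2405.09541.
11. S. Di Lillo, D. Marinucci, M. Salvi, S. Vigogna. Fractal and regular geometry of deep neural networks. arXiv:2504.06250.
12. J. Ding, R. Eldan, A. Zhai. On multiple peaks and moderate deviations for supremum of Gaussian field. arXiv:1311.5592.
13. S. Hayou, A. Doucet, J. Rousseau. On the impact of the activation function on deep neural networks training. *ICML*, 2019.
14. H. Kesten, B. P. Stigum. A limit theorem for multidimensional Galton–Watson processes. *Ann. Math. Statist.* 37 (1966).
15. T. Liang, H. Tran-Bach. Mehler's formula, branching process, and compositional kernels of deep neural networks. arXiv:2004.04767.
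16. A. G. de G. Matthews, M. Rowland, J. Hron, R. E. Turner, Z. Ghahramani. Gaussian process behaviour in wide deep neural networks. *ICLR*, 2018.
17. S. V. Nagaev, V. Wachtel. The critical Galton–Watson process without further power moments. *J. Appl. Probab.* 44 (2007), 753–769.
18. R. M. Neal. *Bayesian Learning for Neural Networks.* Springer, 1996.
19. F. Nazarov, M. Sodin. On the number of nodal domains of random spherical harmonics. *Amer. J. Math.* 131 (2009).
20. R. S. Slack. A branching process with mean one and possibly infinite variance. *Z. Wahrsch. Verw. Gebiete* 9 (1968).

## A Proof of Proposition 3.3

In this appendix all constants depend only on $d$.

### A.1 Outline of the proof

Let $M(r)$ be the expected supremum of $f$ on a cap of radius $r$, and define the local scale
$$\ell(x):=\sup\{r\le1/2:\ \operatorname{osc}_{B(x,r)}f\le\varepsilon/2\},$$
where $\operatorname{osc}=\sup-\inf$. The proof has four steps.

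(i) Caps and arcs are comparable: $M(r)\le C\mu(r)$ for $r\le1/2$.

(ii) Every continuous $f$ satisfies $\mathcal C^\varepsilon(f)\le C\int_{\mathbb S^d}\ell(x)^{-d}dx$.

(iii) We have $\mathbb E\ell(x)^{-d}\le C\rho(c\varepsilon)^{-d}$. With (ii), this proves (3.1).

(iv) With probability at least $1-C/(\varepsilon A)$, a given cap of radius $A^2\rho(A)\le1/2$ contains a local maximum of every $\varepsilon$-approximation of $f$. This gives (3.2).

### A.2 Proof of (i): caps and arcs

The map $\exp_o$ is $1$-Lipschitz, and the image of $[-r,r]^d$ contains $B(o,r)$. Changing one coordinate at a time and using the monotonicity of $v$, we get for $y,y'$ in this cube
$$\mathbb E\big[(f(\exp_oy)-f(\exp_oy'))^2\big]\le d\sum_{k=1}^dv(|y_k-y_k'|).$$
The right side is the increment variance of $\sqrt d\sum_kf^{(k)}(y_k)$, where the $f^{(k)}$ are independent copies of $f$ along a unit-speed great circle. By Sudakov–Fernique, $M(r)\le d^{3/2}\mu(2r)$. Splitting an arc at its midpoint and subtracting the value there gives $\mu(2r)\le2\mu(r)$.

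### A.3 Proof of (ii): an approximation with few critical points

The function $\ell$ is $1$-Lipschitz, and it is bounded below by uniform continuity of $f$. Take a maximal family of disjoint caps $B(x_j,\ell_j/10)$, $1\le j\le J$, where $\ell_j=\ell(x_j)$. Since $\ell\le2\ell_j$ on the $j$-th cap, $J\le C\int\ell^{-d}$.

By maximality, each $x$ satisfies $\operatorname{dist}(x,x_j)<(\ell(x)+\ell_j)/10$ for some $j$, whence $\operatorname{dist}(x,x_j)<2\ell_j/9$. So the caps $B_j=B(x_j,\ell_j/4)$ cover the sphere. If $B_j$ meets $B_k$, then $3/5\le\ell_j/\ell_k\le5/3$. Comparing volumes, each $B_j$ meets at most $C$ others.

Set
$$\zeta_j(x)=\big(\langle x,x_j\rangle-\cos(\ell_j/4)\big)_+^3,\qquad g_0=\frac{\sum_jf(x_j)\zeta_j}{\sum_j\zeta_j}.$$
Then $g_0$ is $C^2$ and $\|g_0-f\|_\infty\le\varepsilon/2$. The function $g(x)=g_0(x)+\langle z,x\rangle$ is Morse exactly when $z$ is a regular value of the $C^1$ map
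$$\mathbb S^d\times\mathbb R\to\mathbb R^{d+1},\qquad(x,s)\mapsto sx-\nabla g_0(x).$$
By Sard's theorem we can choose such a $z$ with $|z|<\varepsilon/2$. Then $\|g-f\|_\infty<\varepsilon$.

Let $x$ be a critical point of $g$ and let $I=\{j:x\in B_j\}$. There are at most $CJ$ possible sets $I$. For $j\notin I$, the function $\zeta_j$ vanishes at $x$ together with its first two derivatives. So $g$ agrees to second order at $x$ with a rational function $P/R$ depending only on $I$, where $\deg P\le4$, $\deg R\le3$ and $R(x)>0$.

Thus $x$, with its Lagrange multiplier $s$, is a nonsingular solution of the system
$$R\nabla P-P\nabla R=sR^2x,\qquad|x|^2=1,$$
where the gradients are Euclidean. These are $d+2$ equations of degree at most $8$ in $d+2$ unknowns. By Bézout's theorem there are at most $8^{d+2}$ nonsingular solutions. Hence $g$ has at most $CJ$ critical points. A smooth function close enough to $g$ in $C^2$ is Morse, has the same number of critical points, and is within $\varepsilon$ of $f$.

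### A.4 Proof of (iii): moments of the local scale

Let $\rho=\rho(c\varepsilon)$ and $0<r\le\rho$. For $c$ small, (i) gives $M(r)\le\varepsilon/8$. If $\ell(x)<r$, then one of $\pm(f-f(x))$ exceeds $\varepsilon/4$ somewhere on $B(x,r)$. These fields have variance at most $v(r)$ there, so concentration gives
$$\mathbb P(\ell(x)<r)\le2\exp\Big(-\frac{\varepsilon^2}{128\,v(r)}\Big).$$
By (2.2), $c_0^2v(r)\log(\rho/r)\le c^2\varepsilon^2$. For $c$ small, the probability is therefore at most $2(r/\rho)^{d+1}$. Hence
$$\mathbb E\ell(x)^{-d}\le\rho^{-d}+d\int_0^\rho r^{-d-1}\,\mathbb P(\ell(x)<r)\,dr\le(1+2d)\rho^{-d}.$$

### A.5 Proof of (iv): robust maxima

Let $\rho=\rho(A)$ and $r=A^2\rho$. If $r>1/2$, then (3.2) holds for $c\le2^{-d}$, because $\mathcal C_d^\varepsilon\ge1$. Assume $r\le1/2$. Then $\rho\le1/8$, so $\mu(\rho)=A$. An arc of length $r$ is covered by $\lceil A^2\rceil$ arcs of length $\rho$, and concentration gives
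$$\mu(r)\le A+\sqrt{2\log\lceil A^2\rceil}\le2A .$$
By (i), $M(r)\le CA$.

Let $B$ be the closed cap with center $o$ and radius $r$. Consider the penalized field
$$Y(x):=f(x)-\frac\varepsilon\rho\operatorname{dist}(x,o),\qquad Y^*:=\max_BY,$$
and the following two events, both given by closed subsets of $C(B)$.

- $E_1$: $\ \max_Bf-f(o)\ge\varepsilon A^2/2$.
- $E_2$: the set $\{x\in B:Y(x)\ge Y^*-3\varepsilon\}$ contains a compact connected set $\Gamma$ of diameter at least $\rho$.

*The two events are unlikely.* Markov's inequality gives $\mathbb P(E_1)\le2M(r)/(\varepsilon A^2)\le C/(\varepsilon A)$.

For $E_2$, let $\tilde f$ be an independent copy of $f$ and let $\tau=6\varepsilon/A$. Since $f+\tau\tilde f$ has the law of $\sqrt{1+\tau^2}f$,
$$\mathbb E\max_B(Y+\tau\tilde f)\le\mathbb EY^*+(\sqrt{1+\tau^2}-1)M(r)\le\mathbb EY^*+\frac{\tau^2}2M(r). \tag{A.1}$$

Now condition on $f$. Evaluating at a maximizer of $Y$ shows that the conditional expectation of $\max_B(Y+\tau\tilde f)$ is at least $Y^*$. On $E_2$, connectedness gives points $y_s\in\Gamma$, $0\le s\le\rho$, with $\operatorname{dist}(y_0,y_s)=s$. They satisfy
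$$|s-s'|\le\operatorname{dist}(y_s,y_{s'})\le2\rho .$$
By monotonicity of $v$ and Sudakov–Fernique, the expected maximum of $\tilde f$ on $\Gamma$ is at least $\mu(\rho)=A$. So on $E_2$ the conditional expectation is at least $Y^*-3\varepsilon+\tau A=Y^*+3\varepsilon$. Comparing with (A.1),
$$\mathbb P(E_2)\le\frac{\tau^2M(r)}{6\varepsilon}=\frac{6\varepsilon M(r)}{A^2}\le\frac{C\varepsilon}A\le\frac C{\varepsilon A}.$$

*Outside these events there is a robust maximum.* Let $x^*$ maximize $Y$ on $B$. Off $E_1$, every $x\in B$ with $\operatorname{dist}(x,o)\ge r/2$ has $Y(x)<Y(o)$. So $\operatorname{dist}(x^*,o)<r/2$, and the closure of $B(x^*,\rho)$ lies in the interior of $B$.

Let $g$ be continuous with $\|g-f\|_\infty<\varepsilon$. Let $U$ be the connected component of the open set $\{g>f(x^*)-\varepsilon\}$ that contains $x^*$. Suppose $U\not\subset B(x^*,\rho)$. Take a path in $U$ from $x^*$, stopped when it first reaches distance $\rho$ from $x^*$. Along this path $f>f(x^*)-2\varepsilon$, and the penalty differs from its value at $x^*$ by at most $\varepsilon$. Hence $Y>Y^*-3\varepsilon$ on the path, which is impossible off $E_2$.

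Thus $U\subset B(x^*,\rho)$. Since $g=f(x^*)-\varepsilon$ on $\partial U$, the maximum of $g$ on $\overline U$ is attained in $U$, and it is a local maximum.

*Conclusion.* Take at least $cr^{-d}$ disjoint closed caps of radius $r$. By Markov's inequality, with probability at least $1-C/(\varepsilon A)$, at least half of them avoid both of their events $E_1$ and $E_2$. Each such cap contains a local maximum of every Morse function within $\varepsilon$ of $f$. This proves (3.2). ∎
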